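# A Short Proof of the First-Order Translation Theorem for Knowledge-Based Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belardinelli, Boureanu, Malvone and Rajaona translate a multi-agent program-epistemic logic into first-order logic. Their programs are loop-free and may test knowledge. Their agents have perfect recall and see how choices are resolved. We give a short, self-contained proof of their main theorem, that the translation preserves and reflects validity. We use their translation and semantics, correcting one clause (variable declaration) to the form on which their own proof relies. The idea is to let a first-order formula describe only the current branch of a model. One lemma on updates and one induction on formulas then prove the equivalence state by state, for arbitrary nesting of all operators.

## 1 Introduction & Preliminaries

Epistemic logic expresses what agents know about a running program when each sees only some of its variables. Reducing such statements to first-order logic makes them accessible to SMT solvers. This paper concerns the correctness proof of one such reduction. We first recall its setting.

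**Knowledge from Observability.** Let a first-order formula $\phi$ define the possible states. An agent knows a fact if the fact survives every change of her hidden variables that keeps $\phi$ true. Knowledge is thus a universal quantifier guarded by $\phi$ [5, 10, 11].

**"Program-epistemic" Logics.** Belardinelli et al. [1] combine knowledge with quantifiers, public announcements and program modalities $\square_P$ in a logic $\mathcal L^m_{DK}$. They define a translation $\tau$ using weakest preconditions. Their main theorem says that $\alpha$ holds throughout the model defined by $\phi$ exactly when the first-order formula $\tau(\phi,\alpha)$ does.

Their proof introduces a second program semantics and relates it to the first. It then shows that weakest preconditions are sound, using a renaming lemma for epistemic models and the invariance of modal truth under disjoint unions. Finally, it extends the translation theorem of [10] to announcements.

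**Our Work: Describing One Branch.** We ask $\phi$ to describe only those states that record the same nondeterministic choices as the current state. Choices are public, so this suffices to evaluate knowledge. Every program step turns such a description into another, and joining two branches leaves their descriptions unchanged. The translation can therefore be verified directly. In particular, the invariance needed for choice follows from the induction hypothesis itself.

**Contributions.**

1. We prove Theorem 1 of [1] without a second program semantics, a separate soundness theorem for weakest preconditions, or any imported result of modal logic (Section 4). Sections 2 and 3 only recall definitions, with the correction explained in Remark 1.
2. We obtain the equivalence at each state. This covers formulas such as $\neg K_a\square_P\alpha$, which the theorem in [1] includes but its written proof does not treat.

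## 2 Logical Languages $\mathcal L_{FO}$ and $\mathcal L^m_{DK}$

### 2.1 Syntax

**Agents and variables.** Fix a set $Ag$ of $m$ agents. Each variable has a group $G\subseteq Ag$ of observers, shown as $x_G$ when it matters. Agent $a$ observes the variables in $\mathbf o_a$, and the remaining ones form $\mathbf n_a$.

Fix a set $\mathbf p$ of program variables, with infinitely many variables of each group outside it. We also reserve a supply of *tags* to record choices. These are variables outside $\mathbf p$ that all agents observe and that occur in no formula.

**Formulas.** Let $\mathcal L_{QF}$ be a quantifier-free first-order language with equality, and $\mathcal L_{FO}$ its extension with quantifiers.

**Definition 1.** The formulas of $\mathcal L^m_{DK}$ are

$$\alpha ::= \pi \mid \neg\alpha \mid \alpha\wedge\alpha \mid K_a\alpha \mid [\alpha]\alpha \mid \forall k\cdot\alpha \mid \square_P\alpha,$$

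where $\pi\in\mathcal L_{QF}$ and $P$ is a program (Section 3). The formulas without $\square$ form $\mathcal L^m_K$. Other connectives are abbreviations.

### 2.2 Semantics

**States and models.** Fix an interpretation of $\mathcal L_{QF}$ over a domain $\mathsf D$. A *state* is a partial map from variables to $\mathsf D$. (States must be partial, since [1] extends them by variables outside their domains.) Ordinary first-order truth is written $s\models_{FO}\phi$. For $FV(\phi)\subseteq\mathbf p$, let $[\![\phi]\!]$ be the set of states with domain $\mathbf p$ that satisfy $\phi$.

A *model* is a set $W$ of states, and a *pointed model* is a pair $(W,s)$ with $s\in W$. We write $s\approx_a t$ when $s$ and $t$ have the same restriction to $\mathbf o_a$. For a variable $k$ on which no state of $W$ is defined, put

$$W[k\mapsto d]=\{s[k\mapsto d]\mid s\in W\},\qquad W^k=\bigcup_{d\in\mathsf D}W[k\mapsto d].$$

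**Definition 2.** Truth at $(W,s)$ is given by the usual clauses for $\neg$ and $\wedge$, and by

$$
\begin{aligned}
(W,s)&\models\pi &&\text{iff } s\models_{FO}\pi,\\
(W,s)&\models K_a\alpha &&\text{iff } (W,t)\models\alpha\text{ for all }t\in W\text{ with }t\approx_a s,\\
(W,s)&\models[\beta]\alpha &&\text{iff } (W,s)\models\beta\text{ implies }(W_{|\beta},s)\models\alpha,\\
(W,s)&\models\forall k\cdot\alpha &&\text{iff } (W^k,s[k\mapsto d])\models\alpha\text{ for all }d\in\mathsf D,\\
(W,s)&\models\square_P\alpha &&\text{iff } (W_P,t)\models\alpha\text{ for all }t\in R_W(P,s).
\end{aligned}
$$

Here $W_{|\beta}=\{t\in W\mid (W,t)\models\beta\}$ and $W_P=\bigcup_{s\in W}R_W(P,s)$, with $R$ defined below.

We call the pairs $(W_P,t)$ in the last clause the *outcomes* of $P$ at $(W,s)$. The notations $W\models\alpha$ and $W\models_{FO}\phi$ mean truth at every state of $W$.

## 3 Programming Language $\mathcal C$

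**Definition 3.** With $\beta\in\mathcal L^m_K$ and $e$ a term, programs are

$$P::=\beta?\mid x:=e\mid\mathbf{new}\ k\cdot P\mid P;P\mid P\sqcup P.$$

The binders are $\forall$ and $\mathbf{new}$. All unbound variables of $P$, including assigned ones, count as free in $\square_P\alpha$.

**Fresh variables.** The definitions of [1] call for fresh variables, which we name once and for all. Each occurrence of a binder *owns* the variable it binds. Each occurrence of an assignment $x_G:=e$ owns a non-tag variable $k_G$ with the same observers. Each occurrence of $\sqcup$ owns a tag $c$. The variables owned within a formula are pairwise distinct, lie outside $\mathbf p$, and are not free in that formula.

A formula or program is evaluated only in models whose states are defined on its free variables and undefined on its owned variables. Every semantic clause preserves this requirement, since a construct adds only variables owned within it.

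**Relational semantics for $\mathcal C$.** Fix distinct values $l,r$ to mark the two sides of a choice. For a choice with tag $c$, put $A\oplus B=A[c\mapsto l]\cup B[c\mapsto r]$.

**Definition 4.** For $s\in W$,

$$
\begin{aligned}
R_W(\beta?,s)&=\{s\}\cap W_{|\beta},\\
R_W(x:=e,s)&=\{s[k\mapsto s(x),\,x\mapsto s(e)]\},\\
R_W(\mathbf{new}\ k\cdot P,s)&=\textstyle\bigcup_{d\in\mathsf D}R_{W^k}(P,s[k\mapsto d]),\\
R_W(P;Q,s)&=\textstyle\bigcup_{t\in R_W(P,s)}R_{W_P}(Q,t),\\
R_W(P\sqcup Q,s)&=R_W(P,s)\oplus R_W(Q,s).
\end{aligned}
$$

Taking the union over $s\in W$ in these clauses gives

$$W_{\beta?}=W_{|\beta},\quad W_{\mathbf{new}\,k\cdot P}=(W^k)_P,\quad W_{P;Q}=(W_P)_Q,\quad W_{P\sqcup Q}=W_P\oplus W_Q.\tag{1}$$

*Remark 1.* In the clause for $\mathbf{new}$, Definition 6 of [1] prints the context $W$ where we have $W^k$. Its Definition 7, on which its proof relies, uses $W^k$.

The correction is necessary. Take $P=\mathbf{new}\ k_{\{a\}}\cdot(K_a\bot)?$. With context $W$ the test passes vacuously, because no state of $W$ is defined on $k$. Then $\square_P\bot$ is false at every state of $[\![\phi]\!]$, while its translation is true there.

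**Weakest precondition semantics for $\mathcal C$.** We use the following version of Dijkstra's transformer [7] purely as an operation on syntax.

**Definition 5** ([1])**.** For $\gamma\in\mathcal L^m_K$,

$$
\begin{aligned}
wp(\beta?,\gamma)&=[\beta]\gamma,\\
wp(x:=e,\gamma)&=\forall k\cdot[k=e]\,(\gamma[x\backslash k]),\\
wp(\mathbf{new}\ k\cdot P,\gamma)&=\forall k\cdot wp(P,\gamma),\\
wp(P;Q,\gamma)&=wp(P,wp(Q,\gamma)),\\
wp(P\sqcup Q,\gamma)&=wp(P,\gamma)\wedge wp(Q,\gamma),
\end{aligned}
$$

where $\gamma[x\backslash k]$ is $\gamma$ with $k$ in place of $x$.

Since $wp$ acts on $\mathcal L^m_K$, nested modalities are removed from the inside out. Write $\alpha^*\in\mathcal L^m_K$ for the result. Thus $(\square_P\alpha)^*=wp(P,\alpha^*)$, and $*$ commutes with all other constructs.

## 4 Translating $\mathcal L^m_{DK}$ to $\mathcal L_{FO}$

**Definition 6** (Translation [1])**.** For $\phi\in\mathcal L_{FO}$, define $\tau(\phi,\cdot)$ on $\mathcal L^m_K$ by letting it commute with $\neg$ and $\wedge$, and setting

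$$
\begin{aligned}
\tau(\phi,\pi)&=\pi,\\
\tau(\phi,K_a\gamma)&=\forall\mathbf n\cdot(\phi\to\tau(\phi,\gamma)),\quad\text{where }\mathbf n=\mathbf n_a\cap(FV(\phi)\cup FV(\gamma)),\\
\tau(\phi,[\beta]\gamma)&=\tau(\phi,\beta)\to\tau(\phi\wedge\tau(\phi,\beta),\gamma),\\
\tau(\phi,\forall k\cdot\gamma)&=\forall k\cdot\tau(\phi,\gamma).
\end{aligned}
$$

Program modalities are translated through $wp$: for $\alpha\in\mathcal L^m_{DK}$, put $\tau(\phi,\alpha)=\tau(\phi,\alpha^*)$.

No clause of $wp$ or $\tau$ introduces a free variable, so

$$FV(\alpha^*)\subseteq FV(\alpha),\qquad FV(\tau(\phi,\alpha))\subseteq FV(\phi)\cup FV(\alpha^*).\tag{2}$$

In particular, computing $\mathbf n$ before removing the program modalities would only add vacuous quantifiers.

Let $\sigma$ exchange two non-tag variables with the same observers, at all their occurrences. As $\sigma$ preserves each $\mathbf n_a$, it commutes with every clause of $\tau$, up to the order of the variables in $\mathbf n$. Together with ordinary first-order renaming, this gives

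$$\sigma\tau(\phi,\gamma)=\tau(\sigma\phi,\sigma\gamma),\qquad u\circ\sigma\models_{FO}\psi\ \text{ iff }\ u\models_{FO}\sigma\psi,\tag{3}$$

for $\gamma\in\mathcal L^m_K$, $\psi\in\mathcal L_{FO}$ and states $u$.

The next definition is the invariant of our proof.

**Definition 7** (Description)**.** The *branch* of $(W,s)$ is the set of states in $W$ with the same restriction to tags as $s$. A formula $\phi\in\mathcal L_{FO}$ with $FV(\phi)\subseteq\mathsf{dom}(s)$ *describes* $(W,s)$ if this branch equals

$$\{t\mid \mathsf{dom}(t)=\mathsf{dom}(s),\ t\text{ agrees with }s\text{ on tags},\ t\models_{FO}\phi\}.$$

A formula $\alpha$ is *exact* if, whenever $\phi$ describes $(W,s)$,

$$(W,s)\models\alpha\quad\text{iff}\quad s\models_{FO}\tau(\phi,\alpha).$$

Note that a description of $(W,s)$ also describes $(W,t)$ for every $t$ in its branch.

**Lemma 1.** *Let $\phi$ describe $(W,s)$.*

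- *(a) $\phi$ describes $(W^k,s[k\mapsto d])$ for every $d\in\mathsf D$.*
- *(b) If $\beta$ is exact and true at $(W,s)$, then $\phi\wedge\tau(\phi,\beta)$ describes $(W_{|\beta},s)$.*
- *(c) If $x:=e$ owns $k$, and $\sigma$ exchanges $x$ and $k$, then $\sigma(\phi\wedge k=e)$ describes the outcome of $x:=e$ at $(W,s)$.*
- *(d) $\phi$ describes $(W\oplus Z,s[c\mapsto l])$ and $(Z\oplus W,s[c\mapsto r])$, for any model $Z$ and any tag $c$ undefined throughout $W\cup Z$.*
- *(e) If the formulas tested in $P$ are exact, every outcome of $P$ at $(W,s)$ has a description.*

*Proof.* Let $B$ be the branch of $(W,s)$.

(a) The new branch is $B^k$, and $k$ is not free in $\phi$.

(b) The new branch is $\{t\in B\mid(W,t)\models\beta\}$. By exactness, it equals $\{t\in B\mid t\models_{FO}\tau(\phi,\beta)\}$.

(c) The assignment maps $t$ to $t[k\mapsto t(e)]\circ\sigma$ and leaves tags unchanged. So the new branch is $\{u\circ\sigma\mid u\in B^k,\ u\models_{FO}k=e\}$. Apply (a) and (3).

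(d) Since $l\ne r$, the new branches are $B[c\mapsto l]$ and $B[c\mapsto r]$, and $c$ does not occur in $\phi$.

(e) Induct on $P$, using (1). Tests are covered by (b) and assignments by (c). For a declaration, apply (a) and then the induction hypothesis. For a sequence, apply the hypothesis twice. For a choice, apply it and then (d). ∎

**Proposition 1.** *Every formula of $\mathcal L^m_{DK}$ is exact.*

*Proof.* We induct on the number of program constructors ($?$, $:=$, $\mathbf{new}$, $;$, $\sqcup$) in the formula, and then on its length. Let $\phi$ describe $(W,s)$. The cases $\pi$, $\neg$ and $\wedge$ are immediate.

*Case $K_a\alpha$.* Agent $a$ observes the tags, so every state of $W$ that she cannot distinguish from $s$ lies in the branch of $(W,s)$. Let $T$ be the set of all states $t\approx_a s$ with $\mathsf{dom}(t)=\mathsf{dom}(s)$. Then

$$
\begin{aligned}
&(W,s)\models K_a\alpha\\
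\equiv\ &\text{for all }t\in T,\ t\models_{FO}\phi\text{ implies }(W,t)\models\alpha &&\text{($\phi$ describes $(W,s)$)}\\
\equiv\ &\text{for all }t\in T,\ t\models_{FO}\phi\to\tau(\phi,\alpha) &&\text{(induction hypothesis)}\\
\equiv\ &s\models_{FO}\forall\mathbf n\cdot(\phi\to\tau(\phi,\alpha)).
\end{aligned}
$$

For the last step, $T$ is obtained by varying $s$ freely on $\mathbf n_a\cap\mathsf{dom}(s)$. By (2), $\mathbf n$ is a subset of these variables and includes all of them that are free in $\phi\to\tau(\phi,\alpha)$.

*Case $\forall k\cdot\alpha$.* By Lemma 1(a) and the induction hypothesis, $(W^k,s[k\mapsto d])\models\alpha$ iff $s[k\mapsto d]\models_{FO}\tau(\phi,\alpha)$. Quantify over $d$.

*Case $[\beta]\alpha$.* By induction, $\beta$ is exact. If it is false at $(W,s)$, both sides of the equivalence hold. If it is true, apply Lemma 1(b) and the induction hypothesis for $\alpha$.

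*Cases $\square_{\beta?}\alpha$, $\square_{\mathbf{new}\,k\cdot P}\alpha$ and $\square_{P;Q}\alpha$.* Replace these formulas, respectively, by

$$[\beta]\alpha,\qquad\forall k\cdot\square_P\alpha,\qquad\square_P\square_Q\alpha.$$

The truth condition is unchanged by Definition 4 and (1). The translation is unchanged by Definition 5. Each replacement has the same free and owned variables and one program constructor fewer, so the induction hypothesis applies.

*Case $\square_{x:=e}\alpha$.* Take $k$ and $\sigma$ as in Lemma 1(c), and put $\psi=(\phi\wedge k=e)$ and $u=s[k\mapsto s(e)]$. The unique outcome has state $u\circ\sigma$. Also $\sigma(\alpha^*)=\alpha^*[x\backslash k]$, because $k$ does not occur in $\alpha^*$ and $x$ is not bound there. Hence

$$
\begin{aligned}
&(W,s)\models\square_{x:=e}\alpha\\
\equiv\ &u\circ\sigma\models_{FO}\tau(\sigma\psi,\alpha^*) &&\text{(Lemma 1(c), induction hypothesis)}\\
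\equiv\ &u\models_{FO}\tau(\psi,\alpha^*[x\backslash k]) &&\text{(by (3))}\\
\equiv\ &s\models_{FO}\forall k\cdot\big(k=e\to\tau(\psi,\alpha^*[x\backslash k])\big) &&\text{($k$ does not occur in $e$).}
\end{aligned}
$$

The last formula is $\tau(\phi,\square_{x:=e}\alpha)$.

*Case $\square_{P\sqcup Q}\alpha$.* Let $t\in R_W(P,s)$. The formulas tested in $P$ are exact by induction, so $(W_P,t)$ has a description $\psi$ by Lemma 1(e). By Lemma 1(d), the same $\psi$ describes $(W_P\oplus W_Q,t[c\mapsto l])$. Therefore

$$
\begin{aligned}
&(W_P\oplus W_Q,t[c\mapsto l])\models\alpha\\
\equiv\ &t[c\mapsto l]\models_{FO}\tau(\psi,\alpha) &&\text{(induction hypothesis)}\\
\equiv\ &t\models_{FO}\tau(\psi,\alpha) &&\text{($c$ occurs in no formula)}\\
\equiv\ &(W_P,t)\models\alpha &&\text{(induction hypothesis).}
\end{aligned}
$$

The same argument applies to $Q$ with $r$. By Definition 4 and (1), $\square_{P\sqcup Q}\alpha$ thus holds at $(W,s)$ iff both $\square_P\alpha$ and $\square_Q\alpha$ do. These two formulas are exact by induction, and the conjunction of their translations is $\tau(\phi,\square_{P\sqcup Q}\alpha)$. ∎

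The theorem of [1] is the special case in which no choice has yet been made.

**Theorem 1 (Main result).** *Let $\phi\in\mathcal L_{FO}$ and $\alpha\in\mathcal L^m_{DK}$ have all their free variables in $\mathbf p$. Under the semantics of Definitions 2 and 4, every $s\in[\![\phi]\!]$ satisfies*

$$([\![\phi]\!],s)\models\alpha\quad\text{iff}\quad s\models_{FO}\tau(\phi,\alpha).$$

*In particular,*

$$[\![\phi]\!]\models\alpha\quad\text{iff}\quad[\![\phi]\!]\models_{FO}\tau(\phi,\alpha).$$

*Proof.* The states of $[\![\phi]\!]$ have domain $\mathbf p$ and carry no tags. So $\phi$ describes $([\![\phi]\!],s)$, and Proposition 1 applies. ∎

## 5 Related Work

**The Original Proof.** The logic, the translation and the theorem are due to Belardinelli et al. [1]. Our announcement case follows theirs, and the exchange of $x$ and $k$ also appears in their treatment of assignment. The table shows what replaces the other parts of their argument.

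| Ingredient in [1] | Replacement here |
|---|---|
| A second program semantics and its agreement with the first (Def. 7, Prop. 1) | The identities (1), which need no induction |
| Renaming in epistemic models (Lemma 1, stated without proof) | Renaming in first-order formulas, (3) |
| Invariance under disjoint unions (cited from [6]) and under deletion of the tag | Lemma 1(d,e) and the induction hypothesis |
| Soundness of $wp$ (Prop. 2), and separately correctness of $\tau$ on $\mathcal L^m_K$ (Prop. 4, partly cited from [10]) | The induction of Proposition 1 |

Our argument also supplies two missing steps. Proposition 2 of [1] equates validities, so it cannot be applied under a negation, and the final proof there treats only program modalities at the front of a formula. Also, the proof of its Proposition 4 has no case for the quantifiers that $wp$ introduces.

**Later Presentations.** The same authors return to this reduction in [2, 3], and translate another program-epistemic logic in [4]. We have not examined the proofs in those papers, so our detailed comparison is with [1]. We know of no other proof of the theorem.

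**Symbolic Epistemic Model Checking.** Treating knowledge as quantification over hidden variables is an established idea. It appears for propositional knowledge structures in Su et al. [11] and for programs in Gorogiannis et al. [10]. Our case for $K_a$ is this standard argument, restricted to a branch. Van Benthem et al. [5] give a state-by-state Boolean translation that includes announcements, and Gattinger [9] extends their framework to factual change.

**Other Works.** Lemma 1(c) is Floyd's forward rule for assignment [8], with the old value kept as a free variable. Restricting attention to a branch is an instance of the idea behind generated submodels [6]. Our contribution is to build that restriction into the correctness statement for $\tau$.

## 6 Conclusions

We proved the translation theorem of [1], with its declaration clause corrected, for all of $\mathcal L^m_{DK}$ and at every state. Describing only the current branch lets the same induction justify both the weakest preconditions and the first-order translation. The argument uses that programs are loop-free and that choices are public, as they are in [1].
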